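# Convergence rate of the hybrid proximal extragradient method by comparison with exact proximal iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monteiro and Svaiter proved an $O(1/k)$ bound on the best residual for a subclass of the hybrid proximal extragradient (HPE) method designed for convex optimization, whereas the general HPE theory gives $O(1/\sqrt k)$. We ask whether the subclass is needed, and show that it is not. For any maximal monotone operator with a zero, any constant stepsize and any tolerance $\sigma<1$, the best HPE residual inherits every polynomial rate that the exact proximal point method has uniformly on the initial ball around a solution. For subdifferentials of convex functions, the best residual is $O(1/\sum_{i\le k}\lambda_i)$ for arbitrary stepsizes $\lambda_i$, and so is the last residual if the stepsizes are nondecreasing. For a constant stepsize we determine the asymptotic worst-case constant of the best residual: it is $(1+\sigma)/(1-\sigma)$ for the HPE method and $(1-\sigma/2)^{-1/2}$ for the subclass. As applications, we obtain the last-iterate rate $O(1/k^2)$ for the Newton proximal extragradient method on convex problems with Lipschitz Hessian, and $O(1/k)$ for constant-stepsize HPE methods on convex–strongly concave saddle point problems.

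## 1 Introduction

This paper studies the pointwise convergence rate of the hybrid proximal extragradient (HPE) method of Solodov and Svaiter [16] for a monotone inclusion $0\in T(x)$. With a constant stepsize, the best of its first $k$ residuals is $O(1/\sqrt k)$ [9]. This order is sharp even for the exact proximal point method [7]. Monteiro and Svaiter [10] improved it to $O(1/k)$ for a subclass, the IPP-CO framework, which is defined by three restrictions:

1. $T$ is the subdifferential of a convex function $f$;
2. errors are measured by the $\varepsilon$-subdifferential of $f$ instead of the larger $\varepsilon$-enlargement of $T$;
3. the extragradient step is absent.

We ask which of these restrictions produces the improvement. The proof in [10] uses all three, since it rests on the decrease of $f$ along the iterates. A general HPE run need not decrease $f$, and its iterates may leave the domain of $f$.

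The answer is that the first restriction suffices, and the other two affect only constants. The reason is a comparison principle valid for every maximal monotone operator. For a constant stepsize, it bounds the iteration-complexity of any HPE run by a dyadic sum of complexities of the exact method *on the same operator* (Theorem 2.4). Under an additional smoothing estimate, which again concerns only the exact method, the last HPE residual is within a constant factor of the best one (Theorem 2.7).

For $T=\partial f$, we extend the residual bound of [10, Theorem 2.5] to the whole HPE class, with a larger constant, and also bound the last iterate (Theorem 3.2). For a constant stepsize, we compute the exact asymptotic worst-case constants with and without restrictions 2 and 3 (Theorem 3.3).

To our knowledge, the rate $O(1/k)$ has not been shown before for the whole HPE class on subdifferentials. The exact method was analyzed by Güler [8], and its sharp function-value bound is in [18]. Inexact proximal methods with errors of $\varepsilon$-subgradient type are studied in [3]. Improved rates are also known for modifications of the HPE method that use regularization [1] or momentum [12]; here the method is left unchanged. The one-step case of our comparison inequality is an error bound of Solodov and Svaiter [17]. Its summed form is in the spirit of the a posteriori estimates of [14].

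The rest of the paper has the following structure. Subsection 1.1 fixes the notation. Section 2 develops the comparison principle, and Section 3 specializes it to convex optimization. Sections 4 and 5 treat large-step methods and saddle point problems, and Section 6 lists what is left open. An appendix shows that the smoothing assumption in Theorem 2.7 cannot be omitted.

### 1.1 Notation

We work in a finite dimensional real inner product space $\mathcal X$. No constant below depends on its dimension. The $\varepsilon$-enlargement [4] of a maximal monotone operator $T$ is

$$T^\varepsilon(x)=\{v:\langle v-w,x-z\rangle\ge-\varepsilon\ \text{ whenever } w\in T(z)\}.$$

For a proper closed convex function $f$, the $\varepsilon$-subdifferential satisfies $\partial_\varepsilon f\subseteq(\partial f)^\varepsilon$. The inclusion can be far from an equality: for $f=-\log$ we have $(\partial f)^1(0)=(-\infty,0]$, although $f(0)=\infty$. The indicator function of a set $X$ is denoted by $\iota_X$.

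## 2 A comparison principle for the HPE method

This section compares an arbitrary HPE run with runs of the exact proximal point method. The problem is $0\in T(x)$, where:

M.1) $T:\mathcal X\rightrightarrows\mathcal X$ is maximal monotone;

M.2) $X^*:=T^{-1}(0)$ is nonempty.

**HPE method:**

0) Take $x_0\in\mathcal X$ and $\sigma\in[0,1)$, and set $k=1$;

1) choose $\lambda_k>0$ and find $\tilde x_k,v_k\in\mathcal X$ and $\varepsilon_k\ge0$ with
$$v_k\in T^{\varepsilon_k}(\tilde x_k),\qquad \|\lambda_kv_k+\tilde x_k-x_{k-1}\|^2+2\lambda_k\varepsilon_k\le\sigma\|\tilde x_k-x_{k-1}\|^2;$$

2) set $x_k=x_{k-1}-\lambda_kv_k$, increase $k$ by one, and return to step 1.

**end**

Three comments are in order. First, $\sigma$ is normalized as in [10], so it is the square of the tolerance in [16]. Second, the IPP-CO framework consists of the runs with $T=\partial f$, $\tilde x_k=x_k$ and $v_k\in\partial_{\varepsilon_k}f(x_k)$. Third, in terms of $u_k:=(x_{k-1}-\tilde x_k)/\lambda_k$, the error criterion reads

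$$\|v_k-u_k\|^2+2\varepsilon_k/\lambda_k\le\sigma\|u_k\|^2. \tag{1}$$

It implies

$$\|v_k\|\le2\|u_k\|,\qquad \varepsilon_k\le\lambda_k\|u_k\|^2/2,\qquad \varepsilon_k\le\lambda_k\langle u_k,v_k\rangle, \tag{2}$$

so a bound on $\|u_k\|$ controls the whole residual pair $(v_k,\varepsilon_k)$.

Let $x^*$ be the projection of $x_0$ onto $X^*$, and put

$$d_0=\|x_0-x^*\|,\qquad \kappa=1-\sigma,\qquad \Lambda_k=\sum_{l=1}^k\lambda_l,\qquad Q(i,j)=\sum_{l=i+1}^j\lambda_l^2\|u_l\|^2 .$$

**Lemma 2.1.** *For every $k\ge1$, $z\in\mathcal X$ and $w\in T(z)$,*

$$\|x_k-z\|^2+\lambda_k^2\|u_k-w\|^2\le\|x_{k-1}-z-\lambda_kw\|^2+\sigma\lambda_k^2\|u_k\|^2. \tag{3}$$

*Proof.* Let $a=\tilde x_k-z$, $b=\lambda_k(v_k-w)$ and $r=\lambda_k(u_k-v_k)$. The first three terms of (3) are the squared norms of $a+r$, $b+r$ and $a+b+r$. By the definition of $T^{\varepsilon_k}$ and (1),

$$\|a+r\|^2+\|b+r\|^2-\|a+b+r\|^2=\|r\|^2-2\langle a,b\rangle\le\|r\|^2+2\lambda_k\varepsilon_k\le\sigma\lambda_k^2\|u_k\|^2.\qquad\square$$

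Taking $(z,w)=(x^*,0)$ shows that every $x_k$ lies in the ball $B=\{x:\|x-x^*\|\le d_0\}$.

The *exact run* from a point $z_i$ at time $i$ uses the same stepsizes and is defined by

$$w_k:=(z_{k-1}-z_k)/\lambda_k\in T(z_k),\qquad k>i .$$

Monotonicity gives $\langle w-w_k,w_k\rangle\ge0$ for $w\in T(z_{k-1})$, and hence

$$\|w_k\|\le\|w\|\qquad\forall w\in T(z_{k-1}). \tag{4}$$

In particular, $\|w_k\|$ is nonincreasing. The next lemma says that relative errors do not accumulate: a whole HPE run approximates the whole exact run with the same tolerance $\sigma$.

**Lemma 2.2.** *Consider the exact run from $x_i$ at time $i$. For every $j>i$,*

$$\|x_j-z_j\|^2+\sum_{l=i+1}^j\lambda_l^2\|u_l-w_l\|^2\le\sigma Q(i,j), \tag{5}$$

$$Q(i,j)\le\frac4{\kappa^2}\sum_{l=i+1}^j\lambda_l^2\|w_l\|^2 . \tag{6}$$

*In particular,*

$$\|w_{i+1}\|\le2\|u_{i+1}\|,\qquad \|x_{i+1}-z_{i+1}\|\le\lambda_{i+1}\|u_{i+1}\|. \tag{7}$$

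*Proof.* Use (3) at iteration $l$ with $(z,w)=(z_l,w_l)$. Since $z_l+\lambda_lw_l=z_{l-1}$, the sum over $l$ telescopes to (5). The triangle inequality and $1-\sqrt\sigma\ge\kappa/2$ then give (6). The case $j=i+1$ of (5) gives (7). □

For $\delta\ge0$, let $S_\delta$ be the set of points $z$ such that $T(z)$ contains a vector of norm at most $\delta$. Let $D(x,\delta)$ be the distance from $x$ to $S_\delta$. It is nonincreasing in $\delta$, and $D(x_0,0)=d_0$.

**Lemma 2.3.** *For every $\delta\ge0$ and $0\le i<j$,*

$$D(x_j,\delta)^2\le D(x_i,\delta)^2-\kappa Q(i,j)+2\delta\sum_{l=i+1}^j\lambda_l^2\|u_l\|, \tag{8}$$

$$D(x_j,\delta)^2\le D(x_i,\delta)^2-\frac\kappa2Q(i,j)+\frac{2\delta^2}\kappa\sum_{l=i+1}^j\lambda_l^2 . \tag{9}$$

*Proof.* By (4), the exact run from any $z_i\in S_\delta$ has $\|w_l\|\le\delta$ and stays in $S_\delta$. Sum (3) along this run, use
$$\sigma\|u_l\|^2-\|u_l-w_l\|^2\le-\kappa\|u_l\|^2+2\delta\|u_l\|,$$
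and take the infimum over $z_i$. This gives (8). Then (9) follows from $2\delta\|u_l\|\le\kappa\|u_l\|^2/2+2\delta^2/\kappa$. □

Suppose now that $\lambda_k=\lambda$ for all $k$, and let $w\in T(z)$. Let $\{z_l\}$ and $\{z'_l\}$ be the exact runs from $z_0$ and from $z$. Summing (3) with $\sigma=0$ gives
$$\|z_m-z'_m\|^2+\lambda^2\sum_{l=1}^m\|w_l-w'_l\|^2\le\|z_0-z\|^2 .$$
Together with (4), this yields

$$\|z_m-z'_m\|\le\|z_0-z\|,\qquad \|w_m\|\le\|w\|+\frac{\|z_0-z\|}{\lambda\sqrt m}. \tag{10}$$

Let $n(\delta)$ be the least $m\ge1$ such that $\|w_m\|\le\delta$ for every exact run from a point of $B$. It is finite for $\delta>0$, by (10). We can now state the main result of this section.

**Theorem 2.4.** *Assume that $\lambda_k=\lambda$ for all $k$. Given $\delta>0$, let $L\ge0$ be the least integer with $\|u_1\|\le2^L\delta$. Then $\|u_k\|\le\delta$ for some*

$$k\le1+\frac{86}{\kappa^2}\sum_{l=0}^{L-1}n\big(2^{l-2}\kappa\delta\big).$$

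*Proof.* Suppose that $\|u_i\|\le2\rho$. Put $n=n(\kappa\rho/4)$ and $m=\lceil86n/\kappa^2\rceil$, and consider the exact run from $x_{i-1}\in B$. By (7) and (4), all its residuals have norm at most $4\rho$. From the $n$-th on, they have norm at most $\kappa\rho/4$. Hence (6) gives

$$\sum_{l=i}^{i+m-1}\|u_l\|^2\le\frac4{\kappa^2}\Big(16\rho^2n+\frac{m\kappa^2\rho^2}{16}\Big)\le m\rho^2 .$$

Thus $\|u_l\|\le\rho$ for some $l\le i+86n/\kappa^2$. Apply this successively with $\rho=2^{L-1}\delta,\dots,2\delta,\delta$. □

**Corollary 2.5.** *Assume that $\lambda_k=\lambda$ for all $k$. Let $A,\alpha>0$ be such that every exact run from a point of $B$ satisfies $\|w_m\|\le Am^{-\alpha}$ for all $m\ge1$. Then*
$$\min_{i\le k}\|u_i\|\le CAk^{-\alpha}\qquad\forall k\ge1,$$
*where $C$ depends only on $\sigma$ and $\alpha$.*

*Proof.* By (6), $\|u_1\|\le2A/\kappa$. So every argument $\delta'$ of $n(\cdot)$ in Theorem 2.4 is less than $A$, and $n(\delta')\le2(A/\delta')^{1/\alpha}$. Summing a geometric series, we bound the index in Theorem 2.4 by $1+C'(A/\delta)^{1/\alpha}$, where $C'$ depends only on $\sigma$ and $\alpha$. Choose $\delta$ so that the second term equals $k/2$. The index, being an integer, is then at most $k$. □

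For $\sigma>0$, the sum in Theorem 2.4 cannot be replaced by a single term. Indeed, $T=\partial\iota_{\{0\}}$ has $n(\delta)\le2$, but it admits the HPE run

$$\tilde x_k=0,\qquad \varepsilon_k=0,\qquad x_k=\sqrt\sigma\,x_{k-1},\qquad \|u_k\|=\sigma^{(k-1)/2}d_0/\lambda_k. \tag{11}$$

We next turn to the last iterate, and allow variable stepsizes again.

**Definition 2.6.** *Let $M,\theta>0$ and $\mu\ge\max_{l\le k}\lambda_l$. The operator $T$ is $(M,\theta)$-smoothing for $(\lambda_1,\dots,\lambda_k;\mu)$ if the following holds. For all $0\le a<b\le k$, every exact run from a point $z_a$ at time $a$, and every $w\in T(z)$,*

$$\|w_b\|\le\|w\|+M\Big(\frac\mu t\Big)^{\theta}\Big(\|w\|+\frac{\|z_a-z\|}{\sqrt{\mu t}}\Big),\qquad t:=\Lambda_b-\Lambda_a. \tag{12}$$

For a constant stepsize $\lambda=\mu$, (10) shows that every maximal monotone operator satisfies (12) with $M=1$ and $\theta=0$. Any positive exponent makes the HPE residuals almost monotone.

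**Theorem 2.7.** *If $T$ is $(M,\theta)$-smoothing for $(\lambda_1,\dots,\lambda_k;\mu)$, then*
$$\lambda_k\|u_k\|\le C\mu\|u_i\|\qquad\forall i\le k,$$
*where $C$ depends only on $\sigma$, $M$ and $\theta$.*

*Proof.* Replacing $T$ by $\mu T$ and $\lambda_l$ by $\lambda_l/\mu$, we may assume that $\mu=1$. We may also assume that $i<k$. Put $U=2\|u_i\|$ and $r_a=\Lambda_k-\Lambda_a$. Call a pair $(a,\delta)$ with $i\le a<k$ *good* if

$$D(x_a,\delta)^2\le\frac{6U^2}\kappa\max\{r_a,1\}.$$

By (7), the pair $(i,U)$ is good. Let $R\ge12/\kappa$ be a constant to be chosen below.

Suppose that $(a,\delta)$ is good, $\delta\le2U$ and $r_a\ge R$. Let $b$ be the first index with $t:=\Lambda_b-\Lambda_a\ge\kappa r_a/12$. Since the stepsizes are at most one, $t\le\kappa r_a/6$, and so $b<k$. Consider the exact run from $x_a$. Taking the infimum over $z\in S_\delta$ in (12), we get

$$\|w_b\|\le\delta+Mt^{-\theta}\Big(2U+\frac{\sqrt{72}\,U}{\kappa}\Big)\le\delta+C_1Ur_a^{-\theta}=:\delta',$$

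where $C_1$ depends only on $\sigma$, $M$ and $\theta$. We now have two bounds on $D(x_b,\delta')$. The first comes from (5), since $z_b\in S_{\delta'}$, and the second from (9):

$$D(x_b,\delta')^2\le Q(a,b),\qquad D(x_b,\delta')^2\le\frac{6U^2r_a}\kappa-\frac\kappa2Q(a,b)+\frac{8U^2t}\kappa .$$

Eliminating $Q(a,b)$ gives

$$D(x_b,\delta')^2\le\frac{6U^2r_a}{\kappa}\cdot\frac{1+2\kappa/9}{1+\kappa/2}\le\frac{6U^2r_a}\kappa\Big(1-\frac\kappa6\Big)\le\frac{6U^2r_b}\kappa .$$

Thus $(b,\delta')$ is good, and $r_b\le(1-\kappa/12)r_a$.

Start from $(i,U)$ and repeat this step as long as $r_a\ge R$. The values $r_a$ used decrease geometrically and are all at least $R$. Hence the increments of $\delta$ add up to at most

$$\frac{C_1UR^{-\theta}}{1-(1-\kappa/12)^\theta}.$$

Choose $R$ so that this is at most $U$. Then the condition $\delta\le2U$ is preserved, and we arrive at a good pair $(a,\delta)$ with $\delta\le2U$ and $r_a<R$. Finally, (9) between the times $a$ and $k$ gives $\kappa\lambda_k^2\|u_k\|^2/2\le14U^2R/\kappa$. □

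## 3 The HPE method for convex optimization

Throughout this section $T=\partial f$, where $f$ is a proper closed convex function that attains its minimum value $f^*$. We start with Güler's inequality [8] for the exact method, and include its short proof.

**Lemma 3.1.** *Consider an exact run from $z_a$ at time $a$. Let $b>a$ and $t=\Lambda_b-\Lambda_a$. For every $z\in\mathcal X$,*

$$2t\,(f(z_b)-f(z))+\|z_b-z\|^2+t^2\|w_b\|^2\le\|z_a-z\|^2. \tag{13}$$

*Consequently:*

a) *$\|w_b\|^2\le\|w\|^2+\|z_a-z\|^2/t^2$ whenever $w\in\partial f(z)$;*

b) *$t\|w_b\|\le\|z_a-z_b\|$;*

c) *$f(z_b)-f^*\le\|z_a-x^*\|^2/(4t)$.*

*Proof.* For $a<l\le b$, the subgradient inequality and (4) give

$$\|z_{l-1}-z\|^2-\|z_l-z\|^2\ge2\lambda_l(f(z_l)-f(z))+\lambda_l^2\|w_b\|^2,\qquad f(z_l)\ge f(z_b)+(\Lambda_b-\Lambda_l)\|w_b\|^2 .$$

Inserting the second inequality into the first and summing proves (13). For a), use $f(z_b)-f(z)\ge\langle w,z_b-z\rangle$ and complete the square. For b), take $z=z_b$. For c), take $z=x^*$ and use
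$$\|z_b-x^*\|^2+t^2\|w_b\|^2\ge2t\langle w_b,z_b-x^*\rangle\ge2t(f(z_b)-f^*).\qquad\square$$

Since $f$ may be infinite at both $x_k$ and $\tilde x_k$, we must say where function values are measured. Let $y_k$ be the exact proximal point $(I+\lambda_k\partial f)^{-1}(x_{k-1})$, which by (7) is within $\lambda_k\|u_k\|$ of $x_k$. If $v_k\in\partial_{\varepsilon_k}f(\tilde x_k)$, we also allow $y_k=\tilde x_k$. For either choice,

$$f(y_k)-f(z)\le2\|u_k\|\,\|x_{k-1}-z\|\qquad\forall z\in\mathcal X. \tag{14}$$

Indeed, for $y_k=\tilde x_k$, (2) gives
$$f(y_k)-f(z)\le\langle v_k,\tilde x_k-z\rangle+\varepsilon_k\le\langle v_k,x_{k-1}-z\rangle .$$
For the exact proximal point, the same computation applies with the exact residual in place of $v_k$, and (7) bounds its norm.

**Theorem 3.2.** *For every HPE run with $T=\partial f$, arbitrary stepsizes and every $k\ge1$:*

a) *there exists $i\le k$ such that*
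$$\|u_i\|\le\frac{200\,d_0}{\kappa^2\Lambda_k},\qquad f(y_i)-f^*\le\frac{400\,d_0^2}{\kappa^2\Lambda_k};$$

b) *with $\mu_k=\max_{l\le k}\lambda_l$ and a constant $C$ depending only on $\sigma$,*
$$\|u_k\|\le C\,\frac{\mu_k}{\lambda_k}\,\frac{d_0}{\Lambda_k},\qquad f(y_k)-f^*\le2C\,\frac{\mu_k}{\lambda_k}\,\frac{d_0^2}{\Lambda_k}.$$

*Proof.* By (14), only the bounds on $\|u_i\|$ and $\|u_k\|$ need proof.

a) Let $U=\min_{i\le k}\|u_i\|$, which we may assume positive, and let $\Delta=\kappa U/4$. By (8),

$$D(x_j,\delta)^2+\frac\kappa2Q(i,j)\le D(x_i,\delta)^2\qquad(0\le i<j\le k,\ \ \delta\le\Delta). \tag{15}$$

For $s=0,1,\dots$, put

$$D_s=2^{-s}d_0,\qquad \delta_s=(1-2^{-s})^{1/2}\Delta,\qquad t_s=2^{(s+1)/2}D_s/\Delta .$$

We divide the iterations $1,\dots,k$ into stages. Stage $s$ begins at a time $i$ with $D(x_i,\delta_s)\le D_s$, and stage $0$ begins at time $0$. Cut the iterations $i+1,\dots,k$ into consecutive windows, closing each window as soon as its stepsizes add up to at least $t_s$. The last window may be incomplete. The stage ends with the first complete window $(a,b]$ such that $Q(a,b)\le D_s^2/4$, or at time $k$ if there is none.

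In the first case, (15) gives $D(x_a,\delta_s)\le D_s$. By Lemma 3.1(a), the exact run from $x_a$ has $\|w_b\|^2\le\delta_s^2+D_s^2/t_s^2=\delta_{s+1}^2$. Then (5) gives $D(x_b,\delta_{s+1})\le D_{s+1}$, so stage $s+1$ can begin at time $b$.

We now bound the sum of the stepsizes in stage $s$. By (15), the total value of $Q$ over the stage is at most $2D_s^2/\kappa$. Every window of the stage except the last contributes more than $D_s^2/4$, so there are at most $9/\kappa$ windows. Moreover, the squares of the stepsizes of the stage add up to at most $2D_s^2/(\kappa U^2)$.

Within a window, the stepsizes other than the last add up to less than $t_s$. Applying the Cauchy–Schwarz inequality to the last stepsizes and summing over the stages, we obtain

$$\Lambda_k\le\sum_{s\ge0}\Big(\frac{9t_s}\kappa+\frac{\sqrt{18}\,D_s}{\kappa U}\Big)\le\Big(\frac{174}{\kappa^2}+\frac9\kappa\Big)\frac{d_0}U\le\frac{200\,d_0}{\kappa^2U}.$$

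b) By Lemma 3.1(a), $\partial f$ is $(1,1/2)$-smoothing for $(\lambda_1,\dots,\lambda_k;\mu_k)$. Combine Theorem 2.7 with a). □

The factor $\mu_k/\lambda_k$ equals one for nondecreasing stepsizes. For $\sigma>0$ it cannot be removed in general, as (11) with $k=2$ and $\lambda_2\ll\lambda_1$ shows. For a constant stepsize, (2) and Theorem 3.2(b) give

$$\|v_k\|=O\big(d_0/(\lambda k)\big),\qquad \varepsilon_k=O\big(d_0^2/(\lambda k^2)\big).$$

These are the orders of [10, Corollary 2.6], now for the last iterate of every HPE run.

The next result measures exactly what restrictions 2 and 3 of the introduction contribute. For a class of runs with tolerance $\sigma$ and constant stepsize $\lambda$, define

$$V_k=\sup\frac{\lambda k\min_{i\le k}\|v_i\|}{d_0},\qquad F_k=\sup\frac{\lambda k\,(f(y_k)-f^*)}{d_0^2}.$$

The suprema range over all $\mathcal X$, $f$ and $x_0\notin X^*$, all runs in the class, and all allowed choices of $y_k$.

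**Theorem 3.3.** *Fix $\sigma\in[0,1)$ and let $k\to\infty$. Then:*

a) *$V_k\to(1+\sigma)/(1-\sigma)$ for the class of all HPE runs;*

b) *$V_k\to(1-\sigma)^{-1/2}$ for the HPE runs with $\tilde x_l=x_l$ for all $l$;*

c) *$V_k\to(1-\sigma/2)^{-1/2}$ for the IPP-CO framework.*

*For each of the three classes, $F_k\to1/4$.*

*Proof.* We first prove the upper bounds. By scaling, assume that $\lambda=1$ and $d_0=k$. All $O(\cdot)$ and $o(\cdot)$ terms below are uniform over the runs. Theorem 3.2(b) gives $\|u_l\|\le Ck/l$.

Let $i=\lfloor k^{0.9}\rfloor$, and let $(z'_l,w'_l)$ be the exact run from $x_i$. Since $Q(i,k)=O(k^{1.1})$, (5) gives

$$\|x_l-z'_l\|=O(k^{0.55})\qquad(i\le l\le k). \tag{16}$$

By (14) with $z=z'_{k-1}$ and Lemma 3.1(c),
$$f(y_k)-f^*\le\frac{k^2}{4(k-1-i)}+O(k^{0.55}).$$
Hence $\limsup F_k\le1/4$.

Next we find a window on which an exact run has almost constant velocity. Put $j=k-i$. Let $(z_l,w_l)$ be the exact run from $x_j$, and write $a_m=\|w_{j+m}\|$. This sequence is nonincreasing, and $a_1=O(1)$ by (7). Lemma 3.1(a) gives $\|w'_j\|\le k/(k-2i)$. The same lemma with $(z,w)=(z'_j,w'_j)$, together with (16), then gives

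$$a_m\le1+o(1)\qquad(m\ge k^{0.6}).$$

Let $R=\lceil\log k\rceil$. The number of integers of the form $\lceil k^{0.6}\rceil R^s$, $s\ge0$, that do not exceed $i$ tends to infinity. So two consecutive ones, $n$ and $m=Rn$, satisfy $a_n^2-a_m^2=o(1)$.

Let $E$ denote the average over $l=j+1,\dots,j+m$. On this window $u_l$, $v_l$ and $w_l$ are $O(1)$. We have
$$E\|w_l\|^2\le a_n^2+O(1/R)=a_m^2+o(1),$$
while Lemma 3.1(b) gives $\|Ew_l\|\ge a_m$. Therefore $E\|w_l-Ew_l\|^2=o(1)$.

Put $g=Ev_l$. By (5), $\|g-Ew_l\|=\|x_{j+m}-z_{j+m}\|/m=O(m^{-1/2})$. Using (5) once more, we conclude that

$$\|g\|\le1+o(1),\qquad E\|u_l-g\|^2\le\sigma E\|u_l\|^2+o(1). \tag{17}$$

It remains to bound $E\|v_l\|^2$ in each class.

For a), let $p_l=u_l-g/\kappa$ and $q_l=v_l-g$. We use the identity

$$\|u_l-g\|^2-\sigma\|u_l\|^2=\kappa\|p_l\|^2-\frac\sigma\kappa\|g\|^2 .$$

With (17), it gives $E\|p_l\|^2\le\sigma/\kappa^2+o(1)$. Since $Eq_l=0$, the same identity and (1) give

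$$0\ge E\big(\|v_l-u_l\|^2-\sigma\|u_l\|^2\big)=E\|q_l-p_l\|^2-\sigma E\|p_l\|^2-\frac\sigma\kappa\|g\|^2 .$$

Thus $E\|q_l-p_l\|^2\le\sigma/\kappa^2+o(1)$, and so $E\|q_l\|^2\le4\sigma/\kappa^2+o(1)$. It follows that

$$E\|v_l\|^2=\|g\|^2+E\|q_l\|^2\le\frac{(1+\sigma)^2}{\kappa^2}+o(1).$$

For b), we have $u_l=v_l$, and (17) becomes $\kappa E\|v_l\|^2\le\|g\|^2+o(1)\le1+o(1)$.

For c), the $\varepsilon$-subgradient inequality and (1) give $f(x_{l-1})-f(x_l)\ge(1-\sigma/2)\|v_l\|^2$. By (14) with $y_j=x_j$, we have $f(x_j)-f(z_{j+n})\le O(n)=o(m)$. By the subgradient inequality at $z_{j+n}$ and (5),

$$f(z_{j+n})-f(x_{j+m})\le a_n\big(ma_n+O(\sqrt m)\big)\le(1+o(1))\,m .$$

Combining these three facts gives $(1-\sigma/2)E\|v_l\|^2\le1+o(1)$.

We now prove the lower bounds, again with $\lambda=1$. The exact run for $f=|\cdot|$ from $x_0=2k$ shows that $F_k\ge1/4$. For $V_k$, take $f(s,t)=|s|+h(t)$ on $\mathbb R^2$ and

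$$x_l=(k+1/\kappa-l,\ t_l),\qquad t_l=(-1)^lb,\qquad v_l=(1,-2t_l).$$

For the functions $h$ below, $d_0=k+O(1)$ and $\|v_l\|^2=1+4b^2$.

For a), let $h=\iota_{\{0\}}$, $\tilde x_l=(k-l+1,0)$ and $\varepsilon_l=0$. Then $v_l\in\partial f(\tilde x_l)$ and $u_l=(1/\kappa,-t_l)$. Condition (1) holds with equality for $b=\sqrt\sigma/\kappa$, which gives $\|v_l\|=(1+\sigma)/\kappa$.

For b) and c), let $h(t)=t^2$ and $\tilde x_l=x_l$. For all real $t$,

$$(-2t_l-2t)(t_l-t)\ge-2b^2,\qquad t^2\ge t_l^2-2t_l(t-t_l)-4b^2 .$$

Hence $v_l\in(\partial f)^{2b^2}(x_l)$ and $v_l\in\partial_{4b^2}f(x_l)$. Take $\varepsilon_l=2b^2$ in case b) and $\varepsilon_l=4b^2$ in case c), and choose $b$ so that $2\varepsilon_l=\sigma(1+4b^2)$. Then $\|v_l\|^2$ equals $(1-\sigma)^{-1}$ and $(1-\sigma/2)^{-1}$, respectively. □

For comparison, [10, Corollary 2.6] gives $V_k\le\sqrt2\,(1-\sigma)^{-1/2}$ for the IPP-CO framework, and the constant $1/2$ for its function values. Note also that the example for a) has $\varepsilon_l=0$. Once the extragradient step is allowed, enlargements therefore add nothing to the limit of $V_k$.

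## 4 Application I: Large-step and Newton methods

We keep the assumption $T=\partial f$, and consider HPE runs whose stepsizes satisfy the two-sided large-step condition

$$\eta\le\lambda_k\|\tilde x_k-x_{k-1}\|^{r-1}\le\gamma\eta\qquad\forall k, \tag{18}$$

where $r>1$, $\eta>0$ and $\gamma\ge1$. These stepsizes need not be monotone.

**Theorem 4.1.** *Under (18), there is a constant $C$, depending only on $\sigma$, $r$ and $\gamma$, such that for all $k\ge1$,*

$$\|u_k\|\le\frac{C\,d_0^{\,r}}{\eta k^r},\qquad f(y_k)-f^*\le\frac{2C\,d_0^{\,r+1}}{\eta k^r}.$$

*Proof.* Below, $C_1,C_2,c>0$ depend only on $\sigma$, $r$ and $\gamma$. Condition (18) says that $\eta\|u_l\|\le(\lambda_l\|u_l\|)^r\le\gamma\eta\|u_l\|$, with $u_l\ne0$. Let $i$ minimize $\|u_l\|$ over $l\le k$. Then $\mu_k^r\le\gamma\eta\|u_i\|^{1-r}$, and Theorem 2.7 gives

$$\eta\|u_k\|\le(\lambda_k\|u_k\|)^r\le(C_1\mu_k\|u_i\|)^r\le C_1^r\gamma\eta\|u_i\| .$$

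By Theorem 3.2(a), it follows that $\|u_k\|\le C_2d_0/\Lambda_k$. Using this bound, the concavity of $t^{1/r}$ and (18), we get

$$\Lambda_k^{1/r}-\Lambda_{k-1}^{1/r}\ge\frac{\lambda_k\Lambda_k^{1/r-1}}r\ge\frac{\eta^{1/r}(\Lambda_k\|u_k\|)^{1/r-1}}r\ge c\,\eta^{1/r}d_0^{1/r-1}.$$

Hence $\Lambda_k\ge c^r\eta k^rd_0^{1-r}$, which gives the first bound. The second follows from (14). □

The order $k^{-r}$ is sharp for this class. For $f=\rho|\cdot|$ with $\rho=d_0^r/(\eta k^r)$, the exact run with stepsize $d_0/(k\rho)$ satisfies (18) and has $\|u_l\|=\rho$ for $l\le k$.

The Newton proximal extragradient method [9, 11] is the case $r=2$. Let $f=p+h$, where $h$ is proper closed convex and $p:\mathcal X\to\mathbb R$ is convex with $H$-Lipschitz Hessian. Let $0<\sigma<1$, and write
$$g_k(x)=\nabla p(x_{k-1})+\nabla^2p(x_{k-1})(x-x_{k-1}).$$
The method finds $\lambda_k$ and $\tilde x_k$ such that $u_k\in g_k(\tilde x_k)+\partial h(\tilde x_k)$ and (18) holds with $\gamma\eta=2\sqrt\sigma/H$. It then takes the extragradient step along

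$$v_k=u_k+\nabla p(\tilde x_k)-g_k(\tilde x_k)\in\partial f(\tilde x_k).$$

Since $\|v_k-u_k\|\le H\|\tilde x_k-x_{k-1}\|^2/2\le\sqrt\sigma\|u_k\|$, this is an HPE run with $\varepsilon_k=0$, and Theorem 4.1 applies.

**Corollary 4.2.** *The Newton proximal extragradient method for $f=p+h$ satisfies*
$$\|v_k\|=O(Hd_0^2/k^2),\qquad f(\tilde x_k)-f^*=O(Hd_0^3/k^2),$$
*with constants depending only on $\sigma$ and $\gamma$.*

The monotone theory [9, 11] gives $O(1/k)$ for the best residual of this method and $O(k^{-3/2})$ for its ergodic mean. The order $1/k^2$ is known for the function values of second-order descent methods [13, 2], in terms of the size of the initial sublevel set. Corollary 4.2 needs no bound on that set.

## 5 Application II: Convex–strongly concave saddle point problems

We now apply Section 2 to operators that are not subdifferentials. Section 4 of [10] treats saddle functions that are strongly concave in the second variable by means of an inner maximization loop. We show that the rate $O(1/k)$ also holds when the HPE method is applied to the saddle operator directly.

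Let $S$ and $Y$ be nonempty convex subsets of two finite dimensional spaces whose product is $\mathcal X$. Let $\Psi:S\times Y\to\mathbb R$, and assume that:

C.1) $\Psi(\cdot,y)$ is convex for every $y\in Y$, and $\Psi(s,\cdot)$ is $\beta$-strongly concave for every $s\in S$, where $\beta>0$;

C.2) the operator $T(s,y)=\partial[\Psi(\cdot,y)+\iota_S](s)\times\partial[-\Psi(s,\cdot)+\iota_Y](y)$, taken to be empty outside $S\times Y$, satisfies M.1 and M.2.

Maximality holds for closed saddle functions [15]. No differentiability is assumed. We write $z=(s,y)$ and $w=(w^s,w^y)$. For $w\in T(z)$ and $\bar w\in T(\bar z)$, the subgradient inequalities give

$$\langle w-\bar w,z-\bar z\rangle\ge\beta\|y-\bar y\|^2,\qquad \Psi(\bar z)-\Psi(z)\le\langle\bar w^s,\bar s-s\rangle-\langle w^y,\bar y-y\rangle. \tag{19}$$

The second inequality is obtained by passing through the point $(s,\bar y)$.

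**Lemma 5.1.** *Assume C.1 and C.2, and let the stepsize $\lambda$ be constant. Then:*

a) *every exact run from a point of $B$ satisfies $\|w_m\|\le\big(30+12/(\lambda\beta)\big)\,d_0/(\lambda m)$;*

b) *$T$ is $(M,1/16)$-smoothing with $\mu=\lambda$, where $M$ depends only on $\lambda\beta$.*

*Proof.* Replacing $\Psi$ by $\lambda\Psi$, assume that $\lambda=1$. Consider an exact run from $z_0$, and put $a_l=\|w_l\|$ and $K=1+2/\beta$. For $l\ge2$, the first inequality in (19) gives

$$a_{l-1}^2-a_l^2\ge\|w_{l-1}-w_l\|^2+2\beta\|w_l^y\|^2 . \tag{20}$$

The second inequality in (19) and (20) then give

$$\Psi(z_l)-\Psi(z_{l-1})\le-a_l^2+2\|w_l^y\|^2+\langle w_{l-1}^y-w_l^y,w_l^y\rangle\le-a_l^2+K(a_{l-1}^2-a_l^2).$$

Sum this over $i<l\le j$, and bound $\Psi(z_i)-\Psi(z_j)$ by (19). For $1\le i<j$ we obtain

$$(j-i)\,a_j^2\le Ka_i^2+\big(a_i+\|w_j^y\|\big)\|z_i-z_j\| . \tag{21}$$

a) If $z_0\in B$, then $\|z_i-z_j\|\le2d_0$ and $a_i\le a_1\le d_0$, by (10). For $j\ge2$ and $i=\lfloor j/2\rfloor$, inequality (21) gives $(ja_j)^2\le6(4+K)\,d_0\,(ia_i)$. By induction, $ja_j\le6(4+K)d_0$.

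b) Let $w\in T(z)$ and $U=\|w\|+\|z_0-z\|/\sqrt m$. We must show that $a_m\le\|w\|+O(Um^{-1/16})$. By (10), $a_l\le2U$ for $l\ge m/2$, so we may assume that $m$ exceeds any fixed absolute constant.

The interval $[m/2,m]$ then contains at least $m^{1/4}/4$ disjoint windows $(i,j]$ of length $\lfloor m^{3/4}\rfloor$. One of them has $a_i^2-a_j^2\le16U^2m^{-1/4}$. For this window, $a_i-a_j=O(Um^{-1/8})$, and also $\|w_j^y\|=O(Um^{-1/8})$ by (20).

By (4), the exact run from $z$ moves by at most $\|w\|$ per step. Hence (10) gives

$$\frac{\|z_i-z_j\|}{j-i}\le\|w\|+\frac{2\|z_0-z\|}{j-i}=\|w\|+O(Um^{-1/4}).$$

Dividing (21) by $j-i$, we get $a_j^2\le a_j\|w\|+O(U^2m^{-1/8})$. Therefore $a_m\le a_j\le\|w\|+O(Um^{-1/16})$. □

**Theorem 5.2.** *Under C.1 and C.2, every HPE run with constant stepsize $\lambda$ satisfies*

$$\|v_k\|\le\frac{Cd_0}{\lambda k},\qquad \varepsilon_k\le\frac{Cd_0^2}{\lambda k^2}\qquad\forall k\ge1,$$

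*where $C$ depends only on $\sigma$ and $\lambda\beta$.*

*Proof.* Lemma 5.1(a) and Corollary 2.5 give $\min_{i\le k}\|u_i\|=O(d_0/(\lambda k))$. Lemma 5.1(b) and Theorem 2.7 transfer this bound to $\|u_k\|$. Now use (2). □

Suppose in addition that $S$ and $Y$ are closed, and that $\Psi$ extends to a convex–concave function on $\mathcal X$ with $L$-Lipschitz gradient. With a constant stepsize $\lambda<1/L$, Korpelevich's extragradient method and Tseng's splitting method [19] are HPE instances with $\sigma=\lambda^2L^2$ [9, 16]. Theorem 5.2 therefore gives an $O(1/k)$ last-iterate residual for both. The known last-iterate bound for the extragradient method on general monotone problems is $O(1/\sqrt k)$ [6, 5].

## 6 Concluding Remarks

The bounds above concern the unmodified HPE method. On convex problems, its accelerated variants [12] remain faster in function values.

Three questions are left open. First, we have not determined the sharp asymptotic constant for the last residual, as opposed to the best one. Second, the constant in Theorem 3.2(a) is of order $(1-\sigma)^{-2}$, while Theorem 3.3(a) shows only that the order $(1-\sigma)^{-1}$ is necessary. Third, for general monotone operators, Theorem 2.4 is proved only for a constant stepsize.

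## A The smoothing assumption cannot be omitted

This appendix shows that Theorem 2.7 fails for $\theta=0$.

**Proposition A.1.** *For every $\sigma\in(0,1)$ and $n\ge1$, there are an operator satisfying M.1 and M.2, an HPE run with unit stepsizes, and an index $k$ such that $\|u_1\|=\sigma^{-1/2}$ and $\|u_k\|\ge\sqrt n/e$.*

*Proof.* Let $c=\sigma^{-1/2}$ and $\omega_l=2^{-l/2}$. On $\mathbb R\times\mathbb C^n$, let $T$ be the product of $\partial(c|\cdot|)$ and the maps $\zeta\mapsto\mathrm i\omega_l\zeta$, $l=1,\dots,n$. Start from $(s_0,0)$, with $s_0$ so large that the first coordinate stays positive.

Given $r_j\in\{0\}\times\mathbb C^n$ with $\|r_j\|\le1$, put
$$\tilde x_j=(I+T)^{-1}(x_{j-1}+r_j),\qquad v_j=u_j+r_j\in T(\tilde x_j),\qquad \varepsilon_j=0 .$$
Since $\|u_j\|\ge c$, condition (1) holds. If $r$ is the $l$-th complex coordinate of $r_j$, then the same coordinate of the iterate changes by $\zeta\mapsto J_l(\zeta-\mathrm i\omega_lr)$, where $J_l=(1+\mathrm i\omega_l)^{-1}$. Note that $|J_l|^{2^l}\ge e^{-1/2}$.

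Make the first iteration exact. Then, for $l=n,\dots,1$ in turn, spend $2^l$ iterations with a unit error in coordinate $l$ only. Choose its phase so that $|\zeta|$ becomes $|J_l|(|\zeta|+\omega_l)$. End with one exact iteration, of index $k$.

At the end of its own turn, coordinate $l$ has modulus at least $2^l\omega_le^{-1/2}$, and fewer than $2^l$ iterations remain. So the $l$-th coordinate of $u_k=v_k$ has modulus at least $2^l\omega_l^2/e=1/e$, for every $l$. □
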